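\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf On the Lorenz curve under complex sampling designs:\\
an elementary proof of the functional limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the H\'ajek estimator of the Lorenz curve under high entropy designs with unequal inclusion probabilities. A short, self-contained proof is given of the functional central limit theorem of Conti, Di Iorio, Guandalini, Marella, Vicard and Vitale. It rests on $(i)$ one exchange identity for the Sampford design and $(ii)$ a weighted Cauchy--Schwarz inequality. Neither the weak convergence of the underlying empirical process nor the asymptotic theory of rejective sampling is used. The assumptions are weaker than the original ones; in particular, no density is required.
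\end{abstract}

\section{Introduction}

The Lorenz curve describes how a total income is shared within a population. Confidence bands and dominance tests call for the limiting law of the estimated curve as a random function. For {\em i.i.d.} data this law goes back to \citet{goldie} and \citet{csorgo}, and exact conditions are given by \citet{bk}. Stratified and multi-stage designs are studied by \citet{zheng} and \citet{bhatta}.

\citet{conti} consider sampling without replacement, with inclusion probabilities proportional to size and a non-negligible sampling fraction. Their main result (Proposition 3 of that paper) is that the H\'ajek estimators of the generalized and ordinary Lorenz curves are asymptotically Gaussian processes. Its proof has three layers. The first is a functional limit theorem for the estimated distribution function \citep{cdi,boistard}, which needs the central limit theorem of \citet{hajek} for rejective sampling and a tightness argument in the Skorokhod space. The second is the continuity of the limiting trajectories. The third is the Hadamard differentiability of the Lorenz map, obtained as in \citet{bhatta} under tail conditions on a density.

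Later work offers substitutes for some of these layers. \citet{hw} derive Donsker theorems from finite-dimensional convergence when inclusion probabilities are bounded away from zero. \citet{dey} treat quantile processes on compact subintervals of $(0,1)$. Densities are avoided by \citet{gwz} at a fixed point of the curve, and by \citet{bk} uniformly, through convex conjugacy and a Donsker theorem for {\em i.i.d.} data. A proof assembled from these results would still import empirical process theory and a central limit theorem for the design.

The proof given here imports neither. It is based on two observations.
\begin{itemize}
\item[1.] The empirical process need not be shown to converge. Boundedness in probability of one weighted $L^2$ norm gives both the linearization and the tightness of the Lorenz process, and it follows from a variance bound.
\item[2.] Under the Sampford design, exchanging a sampled unit with a non-sampled one gives an exact identity. This identity yields the variance bound, the scalar central limit theorem, and the closeness to rejective sampling.
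\end{itemize}
Only textbook tools are taken for granted: the law of large numbers and the central limit theorem for {\em i.i.d.} real variables, and the basic facts on weak convergence in \citet{bill}.

Several ingredients are known, although all are proved below. The inclusion probabilities of the Sampford design are due to \citet{sampford}. For its asymptotic normality and its closeness to rejective sampling see \citet{visek} and \citet{berger}; the latter also transfers limit laws between close designs. The exchange identity is an instance of the exchangeable pairs of \citet{stein}, applied to characteristic functions as in \citet{tikh}, and the entropy step is the Pythagorean identity of \citet{csiszar}. The decomposition and the pointwise remainder bound in the proof of Proposition \ref{prop:lin} are Lemma 2.4 of \citet{bk}, who also use a standard deviation weight to pass between $L^1$ and $L^2$. The contribution of this paper is the short route provided by the two observations.

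Section \ref{sec:problem} fixes notation and assumptions. The theorem is obtained in Section \ref{sec:main}, and compared with its original formulation in Section \ref{sec:compare}. The three auxiliary propositions are proved in the Appendix.

\section{The problem}\label{sec:problem}

\subsection{Superpopulation model}

Unit $i$ of a population of size $N$ carries an income $Y_i$ and a size measure $X_i$. The pairs $(Y_i,X_i)$ are {\em i.i.d.} copies of $(Y,X)$, where $Y\ge0$ and $X>0$ have finite positive means and may be dependent. Let $F$ be the distribution function (d.f.) of $Y$. For $0\le p\le1$ put
\[
Q(p)=\inf\{y\ge0:F(y)\ge p\},\qquad G(p)=\int_0^pQ(u)\,du,\qquad L(p)=\frac{G(p)}{G(1)},
\]
with $Q(1)=\infty$ allowed. Thus $G$ is the generalized Lorenz curve and $L$ is the Lorenz curve. For $y\ge0$, the inequalities $y<Q(p)$ and $F(y)<p$ are equivalent. Hence, by Fubini's theorem,
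\begin{equation}\label{eq:layer}
G(p)=\int_0^\infty(p-F(y))_+\,dy .
\end{equation}

\subsection{Sampling design and estimators}

A sample of size $n$ is a vector $D\in\{0,1\}^N$ with $\sum_iD_i=n$. A design $P$ is the law of $D$ given the population, including any further design variables. Its inclusion probabilities are $\pi_i=P(D_i=1)$. The {\em rejective design} is
\[
P_R(D)\propto\prod_ip_i^{D_i}(1-p_i)^{1-D_i}
\]
on samples of size $n$, with the $p_i$ chosen so that its inclusion probabilities are the $\pi_i$. Designs are compared through $d_H(P,P')=\sum_D(\sqrt{P(D)}-\sqrt{P'(D)})^2$.

The H\'ajek estimator of $F$ is
\[
\widehat F_H(y)=\frac1{\widehat N}\sum_i\frac{D_i}{\pi_i}I_{(Y_i\le y)},\qquad \widehat N=\sum_i\frac{D_i}{\pi_i}.
\]
Its generalized and ordinary Lorenz curves are $\widehat G_H$ and $\widehat L_H$, with $\widehat L_H(p)=p$ if $\widehat G_H(1)=0$. The symbol $\E$ and all stochastic limits refer to the joint law of population and sample, as $N\to\infty$.

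\subsection{Assumptions}

The assumptions on the design are the following.
\begin{itemize}
\item[B1.] $n/N\to f\in(0,1)$.
\item[B2.] With probability tending to one, $\pi_i=c_NX_i\le1$ for all $i$, where $c_N=n/\sum_jX_j$. The scale of $X$ is immaterial, and we fix it by $\E[X]=f$. With this scale, $d=\E[X(1-X)]>0$.
\item[B3.] $d_H(P,P_R)\to0$ in probability.
\end{itemize}
On the exceptional event in B2 we put $\pi_i=D_i=1$ for all $i$, under every design; this affects no weak limit. By the law of large numbers $c_N\to1$ in probability, so that B2 forces $X\le1$ a.s. Consequently
\begin{equation}\label{eq:pi}
\pi_i\ge\frac nNX_i,\qquad \frac1N\sum_i\pi_i(1-\pi_i)\stackrel{p}{\to}d .
\end{equation}

For a random variable $h=h(Y,X)$ write $\|h\|^2=\E[h^2/X]$, and note that $\E[h^2]\le\|h\|^2$. Let
\[
g_y=I_{(Y\le y)}-F(y),\qquad \rho(y)=\|g_y\|,\qquad J=\{y:0<F(y)<1\}.
\]
The function $\rho$ is positive on $J$ and zero elsewhere. The assumptions on the superpopulation are the following.
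\begin{itemize}
\item[B4.] $F$ is strictly increasing on $J$.
\item[B5.] $\|1\|^2=\E[1/X]<\infty$ and $\int_J\rho(y)\,dy<\infty$.
\end{itemize}

These conditions follow from assumptions A1--A6, C1, D1 of \citet{conti}. Their A4--A6 give B1--B3, because their constant $\lim\E[\pi_1(1-\pi_1)]$ equals $d$ by bounded convergence. Their positive density gives B4. Finally, C1 and D1 include $\E[1/X\mid Y]\le M$ and $\E[Y^{2+\epsilon}]<\infty$, for some $M,\epsilon>0$. This gives B5, since
\[
\rho(y)^2\le MF(y)(1-F(y))\le M\min\{1,\ \E[Y^{2+\epsilon}]\,y^{-2-\epsilon}\}.
\]

\section{Basic asymptotic results}\label{sec:main}

The first step is to choose a convenient design. Fix $\pi_1,\dots,\pi_N\in(0,1]$ with sum $n<N$, and set
\[
u_i=(1-\pi_i)D_i,\qquad v_i=\pi_i(1-D_i),\qquad \theta_i=\pi_i(1-\pi_i),\qquad \delta=\sum_i\theta_i .
\]
Since $u_i-v_i=D_i-\pi_i$, on samples of size $n$ the sums $\sum_iu_i$ and $\sum_iv_i$ have a common value $A=A(D)$. The {\em Sampford design} is
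\[
P_S(D)\propto A(D)\,q(D),\qquad q(D)=\prod_i\pi_i^{D_i}(1-\pi_i)^{1-D_i},
\]
on samples of size $n$. Expectation under $P_S$ is denoted by $E_S$.

\begin{proposition}\label{prop:samp}
For $a\in\mathbb R^N$ let $T_a=\sum_ia_i(D_i-\pi_i)$ and $s_a^2=\sum_i\theta_ia_i^2-\delta^{-1}(\sum_i\theta_ia_i)^2$. Then:
\begin{itemize}
\item[$(i)$] $E_S[T_a]=0$ and $E_S[T_a^2]\le2\sum_i\theta_ia_i^2$;
\item[$(ii)$] $\big|E_S[e^{\ii T_a}]-e^{-s_a^2/2}\big|\le3(s_a+s_a^2)\max_i|a_i|$;
\item[$(iii)$] $d_H(P_S,P_R)\le1/(\delta-1)$ if $\delta>1$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Parts $(i)$ and $(ii)$ determine the behaviour of a single weighted sum when the population is random as well. With $h_i=h(Y_i,X_i)$, define
\[
H_N(h)=\frac1{\sqrt N}\sum_i\Big(\frac{D_i}{\pi_i}h_i-\E[h]\Big).
\]

\begin{proposition}\label{prop:scalar}
Assume B1, B2 and $P=P_S$. If $\|h\|<\infty$, then
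\begin{equation}\label{eq:var}
\E[H_N(h)^2]\le(1+2N/n)\,\|h\|^2,
\end{equation}
and $H_N(h)$ converges in law to a centred normal variable with variance
\[
\sigma^2(h)=\|h\|^2-\E[h]^2-d^{-1}\E[(1-X)h]^2 .
\]
\end{proposition}
\begin{proof}See Appendix.\end{proof}

The passage from single sums to the whole curve is deterministic. For a function $w$ vanishing outside $J$, and for $\eta\ge0$, put
\[
\|w\|_*^2=\int_J\frac{w(y)^2}{\rho(y)}\,dy,\qquad
\Lambda w(p)=\int_0^{Q(p)}w(y)\,dy,\qquad
\omega(\eta)^2=\sup_{p}\int_JI_{(|F(y)-p|\le\eta)}\,\rho(y)\,dy .
\]

\begin{proposition}\label{prop:lin}
Assume B4, B5. Then $\omega(\eta)\to0$ as $\eta\to0$. If $\|w\|_*<\infty$, then
\begin{equation}\label{eq:mod}
|\Lambda w(p)-\Lambda w(p')|\le\|w\|_*\,\omega(|p-p'|).
\end{equation}
If in addition $F+w$ is a d.f., with generalized Lorenz curve $\widetilde G$, then for every $\eta>0$
\begin{equation}\label{eq:rem}
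\sup_p|\widetilde G(p)-G(p)+\Lambda w(p)|\le\|w\|_*\,\omega(\eta)+\eta^{-1}\|1\|\,\|w\|_*^2 .
\end{equation}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

To describe the limit, let $\mathcal W^H$ be a centred Gaussian process with covariance kernel
\begin{equation}\label{eq:kernel}
C(y,t)=f\,\E\Big[\frac{g_yg_t}X\Big]-\frac fd\,\E[Xg_y]\,\E[Xg_t].
\end{equation}
This kernel is the bilinear form associated with $f\sigma^2\ge0$, evaluated at $g_y,g_t$. The process is right-continuous in mean square, so it can be taken jointly measurable. Its trajectories are a.s.\ integrable, because $\E|\mathcal W^H(y)|\le\rho(y)$. The main theorem can now be stated.

\begin{proposition}[Main theorem]\label{prop:main}
Under B1--B5, the processes
\[
\mathcal G^H_N=\sqrt n\,(\widehat G_H-G),\qquad \mathcal L^H_N=\sqrt n\,(\widehat L_H-L)
\]
converge weakly and jointly, in $C[0,1]$ with the uniform norm, to the centred Gaussian processes
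\begin{equation}\label{eq:limit}
\mathcal G^H(p)=\int_0^{Q(p)}\mathcal W^H(y)\,dy,\qquad
\mathcal L^H(p)=\frac{\mathcal G^H(p)-L(p)\,\mathcal G^H(1)}{G(1)} .
\end{equation}
\end{proposition}

\begin{proof}
{\em Change of design.} By the Cauchy--Schwarz inequality,
\[
\sum_D|P(D)-P_S(D)|\le2\,d_H(P,P_R)^{1/2}+2\,d_H(P_R,P_S)^{1/2}.
\]
The right side tends to zero in probability by B3, Proposition \ref{prop:samp}$(iii)$ and \eqref{eq:pi}. The left side is at most $2$, so its expectation tends to zero. Thus the joint laws of population and sample under $P$ and $P_S$ are at vanishing total variation distance, and we may assume $P=P_S$.

{\em One norm bound.} Almost surely $W_N=\sqrt n(\widehat F_H-F)$ vanishes outside $J$, and
\[
W_N(y)=\kappa_NH_N(g_y),\qquad \kappa_N=\sqrt{nN}/\widehat N .
\]
Since $\widehat N/N=1+H_N(1)/\sqrt N$, inequality \eqref{eq:var} gives $\kappa_N\stackrel p\to\sqrt f$. It also gives
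\[
\E\int_J\frac{H_N(g_y)^2}{\rho(y)}\,dy\le(1+2N/n)\int_J\rho(y)\,dy=O(1).
\]
Hence $\|W_N\|_*$ is bounded in probability.

{\em Linearization and tightness.} Take $w=W_N/\sqrt n$ and $\eta=n^{-1/4}$ in \eqref{eq:rem}. Then
\begin{equation}\label{eq:linear}
\sup_p|\mathcal G^H_N(p)+\Lambda W_N(p)|\le\|W_N\|_*\,\omega(n^{-1/4})+n^{-1/4}\|1\|\,\|W_N\|_*^2\stackrel p\to0 .
\end{equation}
Since $\Lambda W_N(0)=0$, inequality \eqref{eq:mod} and the Arzel\`a--Ascoli theorem show that $\Lambda W_N$ is tight in $C[0,1]$.

{\em Identification of the limit.} A finite linear combination of values of $\Lambda W_N$ has the form $\int\ell W_N$, with $\ell$ a bounded step function. Put $h=\int_J\ell(y)g_y\,dy$. Minkowski's inequality gives $\big\|\int_J|\ell(y)g_y|\,dy\big\|\le\int_J|\ell|\rho<\infty$. Hence $\|h\|<\infty$ and, by Fubini's theorem,
\[
\E[h]=0,\qquad \int\ell W_N=\kappa_NH_N(h),\qquad f\sigma^2(h)=\iint\ell(y)\ell(t)C(y,t)\,dy\,dt .
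\]
By Proposition \ref{prop:scalar}, $\int\ell W_N$ converges in law to $\int\ell\,\mathcal W^H$. So the finite-dimensional laws of $\Lambda W_N$ converge to those of $\mathcal G^H$. Together with tightness, this gives weak convergence in $C[0,1]$. By \eqref{eq:linear}, $\mathcal G^H_N$ converges weakly to $-\mathcal G^H$, which has the same law as $\mathcal G^H$.

Finally, $\widehat G_H(1)\stackrel p\to G(1)>0$, and whenever $\widehat G_H(1)>0$,
\[
\mathcal L^H_N(p)=\frac{\mathcal G^H_N(p)-L(p)\,\mathcal G^H_N(1)}{\widehat G_H(1)} .
\]
Slutsky's lemma and the continuous mapping theorem complete the proof.
\end{proof}

The result for the Gini index $R=1-2\int_0^1L$ and its estimator $\widehat R_H=1-2\int_0^1\widehat L_H$ follows by integration: $\sqrt n(\widehat R_H-R)$ converges in law to the centred normal variable $-2\int_0^1\mathcal L^H$.

\section{Relation with the original statement}\label{sec:compare}

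When $F$ has a positive continuous density on $(0,\infty)$, the substitution $y=Q(u)$ in \eqref{eq:limit} gives the representation of \citet{conti},
\[
\mathcal G^H(p)=\int_0^p\frac{\mathcal W^H(Q(u))}{F'(Q(u))}\,du .
\]
Proposition \ref{prop:main} therefore contains their Proposition 3. Three details of the printed statement need comment.
\begin{itemize}
\item[1.] {\em The kernel.} Expanding $g_yg_t$ in \eqref{eq:kernel} gives exactly their kernel $C_1+fC_2$ in the scale $\E[X]=f$. Their formula must be read in this scale. In any other it carries an extra term $(\E[X]-f)F(y)F(t)$, although rescaling $X$ changes neither the design nor the estimator.

\item[2.] {\em The sign.} Their formula for $\mathcal L^H$ has a plus sign in front of $L(p)\mathcal G^H(1)$. This is a misprint, since $\mathcal L^H_N(1)=0$ for every $N$.

\item[3.] {\em The mode of convergence.} Their statement carries the qualifier ``a.s.-$\mathbb P$''. With centring at $G$, this cannot mean convergence conditionally on almost every population $Y_1,Y_2,\dots$. Indeed, under simple random sampling $\mathcal G^H_N(1)$ has a.s.\ bounded conditional variance. Its conditional mean $\sqrt n(N^{-1}\sum_iY_i-\E[Y])$ is a.s.\ unbounded, by the law of the iterated logarithm, so the conditional laws are not tight. The convergence is under the joint law, as proved here. This agrees with the presence of the superpopulation term $fC_2$ in their kernel.
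\end{itemize}

\section*{Appendix}

\begin{proof}[\bf Proof of Proposition \ref{prop:samp}]
Units with $\pi_i=1$ are always selected under $P_S$ and $P_R$, and contribute nothing to $A$, $T_a$, $\delta$ or $s_a$. After deleting them we have $0<\pi_i<1$ for all $i$. Then $0<p_i<1$ as well, and $A$, $q$, $P_R$ are positive on all samples.

Let $D^{jk}$ be $D$ with coordinates $j$ and $k$ exchanged. We claim that, for every function $\phi$ of the sample,
\begin{equation}\label{eq:swap}
E_S[T_a\,\phi(D)]=E_S\Big[\frac1A\sum_{j,k}u_jv_k\,a_j\,\big(\phi(D)-\phi(D^{jk})\big)\Big].
\end{equation}
Indeed, $T_a=\sum_ja_ju_j-\sum_ka_kv_k$, so that $AT_a=\sum_{j,k}u_jv_k(a_j-a_k)$. Moreover,
\[
q\,u_jv_k=D_j(1-D_k)\,\theta_j\theta_k\prod_{i\ne j,k}\pi_i^{D_i}(1-\pi_i)^{1-D_i},
\]
so the value of $q\,u_jv_k$ at $D^{jk}$ is the value of $q\,u_kv_j$ at $D$. Replacing $D$ by $D^{jk}$, and then exchanging the names $j$ and $k$, we get
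\[
\sum_{j,k}\sum_Dq\,u_jv_k\,a_k\,\phi(D)=\sum_{j,k}\sum_Dq\,u_jv_k\,a_j\,\phi(D^{jk}).
\]
Insert this in the expansion of $\sum_DqAT_a\phi$ and divide by $\sum_DqA$. The result is \eqref{eq:swap}.

$(i)$ The choice $\phi=1$ gives $E_S[T_a]=0$ for all $a$. Hence $E_S[D_j]=\pi_j$ and $E_S[u_j]=E_S[v_j]=\theta_j$. When $u_jv_k\ne0$ we have $T_a(D)-T_a(D^{jk})=a_j-a_k$. The choice $\phi=T_a$ and the inequality $a_j(a_j-a_k)\le\frac32a_j^2+\frac12a_k^2$ therefore give
\[
E_S[T_a^2]\le E_S\Big[\frac32\sum_ju_ja_j^2+\frac12\sum_kv_ka_k^2\Big]=2\sum_j\theta_ja_j^2 .
\]

$(ii)$ Write $T=T_a$, $s=s_a$ and $b_j=a_j-\delta^{-1}\sum_k\theta_ka_k$. Then
\[
T=T_b,\qquad \sum_j\theta_jb_j=0,\qquad \sum_j\theta_jb_j^2=s^2,\qquad \beta:=\max_j|b_j|\le2\max_j|a_j| .
\]
The variable $V=A^{-1}\sum_{j,k}u_jv_kb_j(b_j-b_k)$ satisfies
\[
V-s^2=\sum_j(u_j-\theta_j)b_j^2-\Big(\sum_j(u_j-\theta_j)b_j\Big)\frac{\sum_kv_kb_k}A .
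\]
The last fraction is at most $\beta$ in absolute value. Since $u_j-\theta_j=(1-\pi_j)(D_j-\pi_j)$, part $(i)$ bounds the second moments of the two sums over $j$ by $2\beta^2s^2$ and $2s^2$. Hence $E_S|V-s^2|\le3\beta s$.

Now use \eqref{eq:swap} with coefficients $b$ and $\phi=e^{\ii tT}$, where $0\le t\le1$. From $|1-e^{-\ii x}-\ii x|\le x^2/2$ and $(b_j-b_k)^2\le2b_j^2+2b_k^2$ we obtain
\[
\big|E_S[Te^{\ii tT}]-\ii t\,E_S[Ve^{\ii tT}]\big|
\le\frac{\beta t^2}2\,E_S\Big[\frac1A\sum_{j,k}u_jv_k(b_j-b_k)^2\Big]\le2\beta s^2t^2 .
\]
Thus $\psi(t)=E_S[e^{\ii tT}]$ satisfies $|\psi'(t)+ts^2\psi(t)|\le3\beta st+2\beta s^2t^2$. The assertion follows from
\[
|\psi(1)-e^{-s^2/2}|=\Big|\int_0^1e^{-s^2(1-t^2)/2}\big(\psi'(t)+ts^2\psi(t)\big)\,dt\Big|\le\beta\Big(\frac32s+\frac23s^2\Big).
\]

$(iii)$ Take $a_j=\pi_j$, so that $T_a=\delta-A$, and take $\phi=1/A$. An exchange increases $A$ by at most $1$, so $a_j(\phi(D)-\phi(D^{jk}))\le A^{-2}$. Since $\sum_{j,k}u_jv_k=A^2$, identity \eqref{eq:swap} gives $\delta E_S[1/A]-1\le E_S[1/A]$, that is,
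\[
E_S[1/A]\le1/(\delta-1).
\]
Let $P_0$ be the design proportional to $q$, so that $P_S/P_0=A\,E_S[1/A]$. The function $\log(P_R/P_0)$ is affine in $D$, and $P_S$ and $P_R$ have the same inclusion probabilities. Its mean under $P_S$ thus equals its mean under $P_R$, which is non-negative by Jensen's inequality. Using $2(1-\sqrt x)\le-\log x$, and then Jensen's inequality with $E_S[A]=\delta$, we conclude that
\[
d_H(P_S,P_R)=2E_S\Big[1-\sqrt{\frac{P_R}{P_S}}\,\Big]\le E_S\log\frac{P_S}{P_R}\le E_S\log\frac{P_S}{P_0}\le\log\frac\delta{\delta-1}\le\frac1{\delta-1}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:scalar}]
Write $H_N(h)=U_N+T_a$, where $U_N=N^{-1/2}\sum_i(h_i-\E[h])$ and $a_i=h_i/(\pi_i\sqrt N)$. By Proposition \ref{prop:samp}$(i)$ and \eqref{eq:pi}, given the population $T_a$ has mean zero and second moment at most $(2/n)\sum_ih_i^2/X_i$. This also holds on the exceptional event in B2, where $T_a=0$. Since $\E[U_N^2]\le\|h\|^2$, inequality \eqref{eq:var} follows.

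Suppose first that $|h|\le KX$ for a constant $K$. Then $\max_i|a_i|\le K\sqrt N/n\to0$. By the law of large numbers, $c_N\stackrel p\to1$ and \eqref{eq:pi},
\[
s_a^2=\frac1N\sum_i\Big(\frac1{\pi_i}-1\Big)h_i^2-\frac N\delta\Big(\frac1N\sum_i(1-\pi_i)h_i\Big)^2
\stackrel p\to\tau^2:=\sigma^2(h)-\operatorname{Var}(h).
\]
Proposition \ref{prop:samp}$(ii)$, applied to $ta$, gives $E_S[e^{\ii tT_a}]\stackrel p\to e^{-t^2\tau^2/2}$ for every real $t$. Bounded convergence and the central limit theorem for $U_N$ now yield
\[
\E[e^{\ii tH_N(h)}]=\E\big[e^{\ii tU_N}E_S[e^{\ii tT_a}]\big]\to e^{-t^2\sigma^2(h)/2}.
\]

For general $h$, let $h^K=h\,I_{(|h|\le KX)}$. As $K\to\infty$, dominated convergence gives $\|h-h^K\|\to0$ and $\sigma^2(h^K)\to\sigma^2(h)$. By \eqref{eq:var}, the characteristic functions of $H_N(h)$ and $H_N(h^K)$ differ at $t$ by at most $|t|(1+2N/n)^{1/2}\|h-h^K\|$. Let $N\to\infty$ and then $K\to\infty$.
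\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:lin}]
The image under $F$ of the measure $\rho(y)\,dy$ on $J$ is finite by B5, and has no atoms by B4. Its distribution function is therefore uniformly continuous, which gives $\omega(\eta)\to0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\int_J|w|\,I_{(|F-p|\le\eta)}\le\|w\|_*\,\omega(\eta).
\end{equation}
The case $\eta=1$ shows that $w$ is integrable. Since $\Lambda w(p)=\int_Jw\,I_{(F<p)}$, the case $\eta=|p-p'|$ gives \eqref{eq:mod}.

By \eqref{eq:layer}, $\widetilde G(p)-G(p)+\Lambda w(p)$ is the integral over $J$ of
\[
r=(p-F-w)_+-(p-F)_++w\,I_{(F<p)} .
\]
This function equals $(F+w-p)_+$ where $F<p$, and $(p-F-w)_+$ where $F\ge p$. In both cases
\[
0\le r\le|w|\,I_{(|F-p|\le|w|)}\le|w|\,I_{(|F-p|\le\eta)}+w^2/\eta .
\]
The integral of the first term on the right is bounded by \eqref{eq:cs}. For the second, $|g_y|\le1$ gives $\rho\le\|1\|$, whence $\int_Jw^2\le\|1\|\,\|w\|_*^2$. This proves \eqref{eq:rem}.
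\end{proof}

\end{document}
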